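# Tight Bounds for k-Means Clustering with Extra Input Points as Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns k-means clustering with centers taken from the input. The best $k$ input points cost at most twice as much as the best $k$ centroids, and the factor 2 is tight in every dimension $d$. We ask how much of this factor is saved by using $mk$ input points, and we find the order of the worst-case saving for every $m\ge2$ polynomial in $d$. It is $m/d$ up to $m=d^{1/3}$, stays at $d^{-2/3}$ up to $m=d^{2/3}$, grows as $\sqrt m/d$ up to $m=d$, and then stays at $d^{-1/2}$. Random points from each cluster attain these orders. We also find leading constants in the four ranges, in the last two along powers of 4. Finally, the number of input points per cluster that removes the loss entirely is the kissing number of $\mathbb R^d$, to within a factor of $\pi d$.

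**Keywords:** k-means, medoids, bicriteria approximation, spherical codes

## 1 Introduction

In k-means clustering the input is a multiset $P$ of $n$ points in $\mathbb R^d$ and a number $k$. A set $S$ of centers has the cost
$$\triangle^P(S)=\sum_{x\in P}\min_{s\in S}\|x-s\|^2,$$
and $OPT_k(P)$ denotes the least cost of $k$ centers in $\mathbb R^d$. Optimal centers are centroids of clusters, but many algorithms choose their centers among the input points.

Song and Rajasekaran [1] give three algorithms of this kind. They use the fact that the point of a cluster nearest to its centroid costs at most twice as much as the centroid (see also [2]). A cluster of two points shows that this is tight. The same factor is the reason that the known guarantee of multi-swap local search is $9+\epsilon$ with unrestricted centers [3] and about $10.48$ with input points [4].

The first algorithm of [1] samples several points from every cluster and keeps only $k$ points in all. Inaba et al. [5] showed that the average of $m$ sample points has expected ratio $1+1/m$. We ask what is gained by keeping all $m$ points as centers. Define the *ratio* and the *saving* by
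$$\rho_k(m,d)=\sup_{P}\ \min_{S\subseteq P,\ |S|\le mk}\frac{\triangle^P(S)}{OPT_k(P)},\qquad \sigma_k(m,d)=2-\rho_k(m,d),$$
where $P$ ranges over inputs in $\mathbb R^d$ with $OPT_k(P)>0$.

Extra centers have been studied in bicriteria approximation. Adaptive sampling and greedy selection of input points reach the ratio $2+\epsilon$ [6, 7, 8]. Makarychev et al. [9] get below 2 with centers outside the input. Bhattacharya et al. [10] bound the number of unrestricted centers needed to reach the cost $\epsilon\,OPT_k$, with bounds that are exponential in $d$ and grow with $n$. Pronzato and Zhigljavsky [11] analyze random centers for spherically symmetric distributions. We know of no earlier work on the order of $\sigma_k(m,d)$ for $m\ge2$.

A related problem is the size of spherical codes. An *$\epsilon$-code* is a set of unit vectors whose pairwise inner products are at most $\epsilon$. Rankin [12] proved that a $0$-code has at most $2d$ vectors, and Balla [13] proved the bound $(2+o(1))d$ for $\epsilon=o(d^{-2/3})$. Linear programming bounds [14, 15] apply to larger $\epsilon$. A cluster is far more general than a code, since its points may be arbitrarily close together and may lie at different distances from the centroid. We show that codes nevertheless give essentially the worst clusters.

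Our answer is expressed by the function
$$\varphi(m,d)=\begin{cases} m/d, & m\le d^{1/3},\\ d^{-2/3}, & d^{1/3}\le m\le d^{2/3},\\ \sqrt m/d, & d^{2/3}\le m\le d,\\ d^{-1/2}, & d\le m.\end{cases}$$
Sections 2 and 3 prove that $\sigma_k(m,d)=\Theta(\varphi(m,d))$ for all $k$ and $2\le m\le d^{O(1)}$. In particular, $d^{2/3}$ points per cluster save no more than $d^{1/3}$ points, up to a constant factor, yet further points help again. Section 4 finds leading constants. Section 5 treats all $m$: it determines the number of points needed for any ratio in $[1,2]$ in terms of the size of optimal codes.

## 2 An Algorithm with Ratio Below 2

The idea of this section is that a cluster on which sampling saves little behaves, on average, like a code with small $\epsilon$, and the dimension limits such behavior. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The random variables in this section take finitely many values.

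**Lemma 1.** *Let $EZ=0$ and $m\ge2$. Let $\gamma$ be the expected maximum of $m$ independent copies of $Z$. Then*

*(a) $E|Z|\le2\gamma$;*

*(b) $(m-1)E(Z-\gamma)_+\le\gamma$;*

*(c) for $\theta>2\gamma$,*
$$(m-1)E(Z-\theta)_++E(-Z-\theta)_+\le\frac{\gamma}{1-2\gamma/\theta}.$$

*Proof.* Let $F$ be the distribution function of $Z$, and let $M$ be the maximum.

(a) By Jensen's inequality, $\gamma\ge E\max(Z_1,Z_2)=\frac12E|Z_1-Z_2|\ge\frac12E|Z|$. In particular $EZ_-\le\gamma$.

(b) Since $EM=\gamma$, we have $\int_\gamma^\infty(1-F^m)=\int_{-\infty}^\gamma F^m$. The left side is at least $mF(\gamma)^{m-1}E(Z-\gamma)_+$. The right side is at most
$$F(\gamma)^{m-1}E(\gamma-Z)_+=F(\gamma)^{m-1}\big(\gamma+E(Z-\gamma)_+\big).$$
As $F(\gamma)\ge F(0)>0$, we may cancel the common factor.

(c) We have $\gamma=EM-EZ=\int(F-F^m)$, with a nonnegative integrand. Also $EM_+\le\gamma+EZ_-\le2\gamma$. On $[\theta,\infty)$, Markov's inequality gives $F^m\ge1-2\gamma/\theta$, so
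$$F-F^m=(1-F)(F+\dots+F^{m-1})\ge(m-1)(1-2\gamma/\theta)(1-F).$$
On $(-\infty,-\theta]$ it gives $F\le\gamma/\theta$, so $F-F^m\ge(1-\gamma/\theta)F$. Integrating over these two intervals proves the claim. □

The next lemma contains averaged forms of bounds for codes. Part (b) extends Balla's bound [13], and uses his idea of examining the vectors at an obtuse angle to a fixed one. We combine it with a reweighting in the manner of Motzkin and Straus [16]. Parts (c) and (d) correspond to linear programming bounds of degree three [14, 15].

**Lemma 2.** *Let $V,V'$ be independent, identically distributed unit vectors in $\mathbb R^d$, and let $0\le\theta\le1$. Put*
$$T=\langle V,V'\rangle,\qquad A=E(T-\theta)_+,\qquad B=E(-T-\theta)_+ .$$
*Then*

*(a) $1/d\le\theta^2+(1+\theta)(A+B)$;*

*(b) $1/d\le\theta^{3/2}+\theta^2+(2+\theta+\sqrt\theta)A$;*

*(c) $d^{-1/2}\le\theta+\big(A+\sqrt{B\theta^3+(1+2\theta)AB}\,\big)^{1/2}$;*

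*(d) if $\theta^2\le1/d$, then $\theta(1/d-\theta^2)\le4A$.*

*Proof.* We have $ET^j=\|EV^{\otimes j}\|^2\ge0$. By the Cauchy–Schwarz inequality and $\sum_jV_j^2=1$,
$$ET^2\ge\sum_j(EV_j^2)^2\ge\frac1d,\qquad ET^3\ge\sum_{i,j}(EV_iV_j^2)^2\ge\frac1d\sum_i(EV_i)^2=\frac{ET}{d}. \tag{1}$$
For $0\le t\le1$ we also have
$$t^2\le\theta^2+(1+\theta)(t-\theta)_+,\qquad t^3\le\theta^3+(1+2\theta)(t-\theta)_+. \tag{2}$$

(a) Apply (2) to $|T|$ and use (1).

(b) Let $f(t)=(t-\theta)_++\sqrt\theta\,t_--t_-^2$. We claim that $Ef(T)\ge0$. Among all distributions on the finite support of $V$, take one that minimizes $Ef(T)$, and let $y,z$ be drawn independently from it. Mass can be moved in either direction between two points of positive mass. By minimality, $E_yf(\langle x,y\rangle)$ is therefore the same for all such points $x$, and this common value is the minimum.

For a point $x$ of positive mass, put
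$$a(x)=E_y(\langle x,y\rangle-\theta)_+,\qquad b(x)=E_y\langle x,y\rangle_-,\qquad s(x)=E_y\langle x,y\rangle_-^2 .$$
Choose such an $x$ with the largest $a(x)$. Let $w(y)=\langle x,y\rangle_-$ and $v=E_y[w(y)y]$. Then $\langle x,v\rangle=-s(x)$. Using $2w(y)w(z)\le w(y)^2+w(z)^2$, we get
$$\begin{aligned}s(x)^2\le\|v\|^2&=E\big[w(y)w(z)\langle y,z\rangle\big]\\&\le\theta b(x)^2+E\big[w(y)w(z)(\langle y,z\rangle-\theta)_+\big]\\&\le\theta b(x)^2+E_y\big[w(y)^2a(y)\big]\\&\le\theta b(x)^2+a(x)s(x).\end{aligned}$$
Hence $s(x)\le a(x)+\sqrt\theta\,b(x)$. This says that $E_yf(\langle x,y\rangle)\ge0$, which proves the claim.

For the original distribution, $ET\ge0$ gives $ET_-\le ET_+\le\theta+A$. The claim then gives $ET_-^2\le A+\sqrt\theta(\theta+A)$. By (2), $ET_+^2\le\theta^2+(1+\theta)A$. Add these two bounds and use (1).

(c) Let $W=(-T-\theta)_+$. By $ET^3\ge0$ and (2),
$$EW^3\le ET_-^3\le ET_+^3\le\theta^3+(1+2\theta)A.$$
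Also $EW^2\le\sqrt{B\cdot EW^3}$ and $E(|T|-\theta)_+^2\le A+EW^2$. Now apply the triangle inequality in $L^2$ to $|T|\le\theta+(|T|-\theta)_+$.

(d) Take expectations in
$$T^3-\theta^2T+\theta T^2-\theta^3=(T-\theta)(T+\theta)^2\le4(T-\theta)_+$$
and use (1). □

We now turn to a single cluster. If all its points coincide, any one of them has cost zero. Otherwise we *normalize* it by translating and scaling, so that a uniformly random point $X$ satisfies $EX=0$ and $E\|X\|^2=1$. Let $Y,Y_1,\dots,Y_m$ be independent copies of $X$, and define
$$u(y)=\frac{\|y\|^2-1}{2},\qquad h(x,y)=\langle x,y\rangle-u(y),$$
$$\gamma(x)=E\max_{i\le m}h(x,Y_i),\qquad g=E\gamma(X).$$
Since $\|x-y\|^2=\|x\|^2+1-2h(x,y)$,
$$E\min_{i\le m}\|X-Y_i\|^2=2-2g. \tag{3}$$
For each $x$, the variable $h(x,Y)$ has mean zero, so Lemma 1 applies to it. As $h(x,x)>0$, Lemma 1(a) shows that $g>0$.

**Lemma 3.** *Let $0<\delta\le\frac1{20}$ and $g\le\delta^2/2$, and put $\theta=2g/\delta^2$. Then there is a distribution of unit vectors in $\mathbb R^d$ for which, in the notation of Lemma 2,*
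$$(m-1)A+B\le\frac{g}{1-9\delta}.$$

*Proof.* Since $Eh(X,y)=-u(y)$, Lemma 1(a) gives $E|u(Y)|\le E|h(X,Y)|\le2g$. By Markov's inequality, the set
$$K=\{x:\gamma(x)\le g/\delta,\ |u(x)|\le g/\delta\}$$
has probability at least $1-3\delta$. Its points satisfy $\|x\|^2\ge1-\delta$. Let $V$ be $X/\|X\|$ conditioned on $X\in K$.

Put $\theta_0=g/\delta^2$. For $x\in K$, Lemma 1(c) gives
$$(m-1)E(h(x,Y)-\theta_0)_++E(-h(x,Y)-\theta_0)_+\le\frac{\gamma(x)}{1-2\delta}.$$
For $x,y\in K$ we have $\|x\|\|y\|\theta-|u(y)|\ge(1-\delta)\theta-g/\delta\ge\theta_0$. Thus, for either sign,
$$\Big(\pm\frac{\langle x,y\rangle}{\|x\|\|y\|}-\theta\Big)_+\le\frac{(\pm h(x,y)-\theta_0)_+}{1-\delta}.$$
Averaging over $K\times K$ yields
$$(m-1)A+B\le\frac{g}{(1-\delta)(1-2\delta)(1-3\delta)^2}\le\frac g{1-9\delta}.\qquad\Box$$

These lemmas let us analyze Algorithm 1, whose input is a partition of $P$ into $k$ clusters:

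1) Draw $m$ independent uniform points from each cluster.

2) Return all the drawn points as centers.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $m\ge2$, $d$ and $k$, the expected cost of Algorithm 1 is at most $2-c\varphi(m,d)$ times the cost of the partition about its centroids. Hence $\sigma_k(m,d)\ge c\varphi(m,d)$.*

*Proof.* By (3), it suffices to show that $g=\Omega(\varphi)$ for every normalized cluster. As $\varphi\le1$, we may assume $g\le1/800$. Lemma 3 with $\delta=1/20$ gives $\theta=800g$, $A\le4g/m$ and $B\le2g$. Parts (b) and (c) of Lemma 2 become
$$1/d=O(g^{3/2}+g/m),\qquad 1/d=O(g^2+g/\sqrt m).$$
The first gives $g=\Omega(\min(d^{-2/3},m/d))$, and the second gives $g=\Omega(\min(d^{-1/2},\sqrt m/d))$. The larger of these two minima is $\varphi(m,d)$. Summing over the clusters proves the first statement, and an optimal partition gives the second. □

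The saving can also be obtained without knowing an optimal partition. Part (a) below uses the balance assumption of [1], and part (b) uses the standard greedy argument (see [8]).

**Corollary 1.** *(a) Suppose every cluster of some optimal partition has at least $\alpha n/k$ points, and let $0<\eta<1$. Use $\lceil\frac k\alpha(2m+8\ln\frac k\eta)\rceil$ independent uniform input points as centers. Conditioned on an event of probability at least $1-\eta$, their expected cost is at most $(2-c\varphi)OPT_k$.*

*(b) For every input, $O(mk\log(2d))$ input points of cost at most $(2-c\varphi/2)OPT_k$ can be found in polynomial time.*

*Proof.* (a) By the Chernoff bound, each cluster receives fewer than $m$ points with probability at most $\eta/k$. Given the cluster of each sample point, the points are independent and uniform in their clusters. So Theorem 1 applies whenever every cluster receives at least $m$.

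(b) Start with $k$ input points of cost $O(OPT_k)$, found by local search [1, 4]. Repeatedly add the input point that lowers the cost most. Let $S$ be the current set and $S^*$ the best set of at most $mk$ input points. The decreases offered by the individual points of $S^*$ sum to at least $\triangle^P(S)-\triangle^P(S^*)$. While this difference is positive, each step therefore multiplies it by at most $1-\frac1{mk}$. Since $\varphi\ge1/d$, it is at most $\frac c2\varphi\,OPT_k$ after $O(mk\log(2d))$ steps. □

## 3 Matching Instances for m Polynomial in d

This section shows that no choice of input points improves on Algorithm 1 by more than a constant factor in the worst-case saving.

**Theorem 2.** *For every fixed $C\ge1$, all $k$, and $2\le m\le d^C$, we have $\sigma_k(m,d)=O(\varphi(m,d))$. The implied constant depends only on $C$.*

Two lemmas prepare the proof. The first turns a code into an input.

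**Lemma 4.** *Let $0\le\epsilon<1$. If $\mathbb R^d$ contains an $\epsilon$-code with $N\ge2$ vectors and centroid $\mu$, then*
$$\rho_k(m,d)\ge(2-2\epsilon)\frac{N-m}{N-N\|\mu\|^2}.$$
*In particular, $\sigma_k(m,d)\le2\epsilon+2m/N$.*

*Proof.* Let $P$ consist of $k$ translates of the code, placed far apart. Their centroids show that $OPT_k(P)\le kN(1-\|\mu\|^2)$. Any $mk$ input points leave at least $k(N-m)$ points unselected, and each of these costs at least $2-2\epsilon$. The last statement follows when $m<N$ and is trivial otherwise. □

The second lemma supplies the codes for the two middle ranges. It adapts the functions of the small Kasami set [17] to other alphabets and serves only as a tool. Codes with about $d^{4/3}$ vectors and $\epsilon$ about $d^{-2/3}$ go back to Sidel'nikov [18].

**Lemma 5.** *Let $2\le q\le Q$ be powers of the same prime. Then $\mathbb R^{Q^2q}$ contains a $\frac1{Q(q-1)}$-code with $Q^3q$ vectors.*

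*Proof.* Let $\chi$ be a homomorphism from the additive group of $\mathbb F_Q$ onto a group $H$ of order $q$. For $(\lambda,\beta,b)\in\mathbb F_Q\times\mathbb F_{Q^2}\times H$, define $f:\mathbb F_{Q^2}\to H$ by
$$f(z)=\chi(\lambda z^{Q+1}+\beta z+\beta^Qz^Q)+b.$$
For a nonzero triple, $f$ vanishes on at most a fraction $(1+1/Q)/q$ of its domain:

- If $\lambda=\beta=0$, it never vanishes.
- If $\lambda=0$ and $\beta\ne0$, the argument of $\chi$ is the trace of $\beta z$. This is equidistributed on $\mathbb F_Q$, so the fraction is $1/q$.
- If $\lambda\neq0$, the argument equals $\lambda(z+\beta^Q/\lambda)^{Q+1}-\beta^{Q+1}/\lambda$, which takes each value at most $Q+1$ times. A fiber of $\chi$ has $Q/q$ elements, so there are at most $(Q+1)Q/q$ zeros.

To each $f$ assign the unit vector with coordinates
$$v_f(z,a)=\frac{\mathbf 1[f(z)=a]-1/q}{Q\sqrt{1-1/q}},\qquad (z,a)\in\mathbb F_{Q^2}\times H.$$
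If $f$ and $f'$ agree on a fraction $p$ of the domain, then $\langle v_f,v_{f'}\rangle=(pq-1)/(q-1)$. For distinct triples, $f-f'$ is the function of a nonzero triple, so $pq\le1+1/Q$. □

*Proof of Theorem 2.* Since $\sigma_k\le2$ and $\varphi\ge1/d$, we may assume $d\ge64$. We apply Lemma 4 to three codes.

For $m\le d^{1/3}$, use the $0$-code $\{\pm e_1,\dots,\pm e_d\}$. It gives
$$\sigma_k(m,d)\le m/d. \tag{4}$$

For $d^{1/3}\le m\le d$, put $M=\max(m,d^{2/3})$, so that $\varphi=\sqrt M/d$. Let $Q$ be the largest power of 2 not exceeding $\sqrt M/2$, and let $q$ be the largest power of 2 not exceeding $\min(Q,4d/M)$. Then $2\le q\le Q$ and $Q^2q\le d$. Moreover $Q\ge\sqrt M/4\ge d/(4M)$, so $q\ge d/(8M)$ and $Qq\ge d/(32\sqrt M)$. Lemma 5 gives
$$\sigma_k(m,d)\le\frac2{Q(q-1)}+\frac{2M}{Q^3q}\le\frac{36}{Qq}=O(\sqrt M/d).$$

For $d\le m\le d^C$, use a Reed–Solomon code. Take a power of 2 with $\sqrt d/2<q\le\sqrt d$, and put $t=\lceil4C\rceil$. Suppose $t<q$. The graphs of the $q^{t+1}$ polynomials of degree at most $t$ over $\mathbb F_q$ meet pairwise in at most $t$ points. Their normalized indicator vectors form a $(t/q)$-code in $\mathbb R^{q^2}$. As $q\ge d^{1/4}$, we have $m\le q^t$, and hence $\sigma_k\le2(t+1)/q=O(d^{-1/2})$. If $t\ge q$, the same bound is trivial. □

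## 4 Sharp Constants for Large d

We now refine the bounds in each of the four ranges. The notation $a\ll b$ means $a/b\to0$.

**Theorem 3.** *Let $d\to\infty$ and $m=m(d)$. The following hold uniformly in $k$.*

*(i) If $2\le m\ll d^{1/3}$, then $\sigma_k(m,d)=(1+o(1))\,m/d$.*

*(ii) If $d^{1/3}\ll m\ll d^{2/3}$, then $\sigma_k(m,d)=(2+o(1))\,d^{-2/3}$.*

*(iii) If $d^{2/3}\le m\ll d$, then $\sigma_k(m,d)\ge(4-o(1))\sqrt m/d$, with asymptotic equality when $m$ and $d$ are powers of 4.*

*(iv) If $d\ll m\ll d^{3/2}$, then $\sigma_k(m,d)\ge(2-o(1))\,d^{-1/2}$, with asymptotic equality when $d$ is a power of 4.*

Lemma 3 is accurate in $A$ and $B$ but wasteful in $\theta$. Parts (ii) and (iv) need a companion lemma that is accurate in $\theta$. For a normalized cluster, let $2-2G$ be the mean cost of the best choice of at most $m$ of its points. By (3), $G\ge g>0$.

**Lemma 6.** *Let $0<\delta\le1$ and $G\le1/4$. Then there is a distribution of unit vectors in $\mathbb R^d$ such that*
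$$A\le\frac{18G}{\delta^2(m-1)}\qquad\text{for every }\ \theta\ge\frac{(1+\delta)G}{1-2G}.$$

*Proof.* A single point $y$ of the cluster has mean cost $2+2u(y)$. Hence $u(y)\ge-G$, that is, $\|y\|^2\ge1-2G$. The function $\ell(x)=\gamma(x)+u(x)$ is at least $-G$ and has mean $g\le G$. By Markov's inequality applied to $\ell+G$, the set $K=\{x:\ell(x)\le(1+\delta)G\}$ has probability at least $\delta/(2+\delta)\ge\delta/3$.

Put $e(x,y)=(h(x,y)-\gamma(x))_+$. Lemma 1(b) gives $Ee(X,Y)\le G/(m-1)$. By the definition of $h$,
$$\langle x,y\rangle\le\gamma(x)+u(y)+e(x,y).$$
Average this with the same inequality for $(y,x)$. For $x,y\in K$ the result is
$$\langle x,y\rangle\le(1+\delta)G+\tfrac12\big(e(x,y)+e(y,x)\big).$$
Let $V$ be $X/\|X\|$ conditioned on $X\in K$. Divide the last inequality by $\|x\|\|y\|\ge1-2G\ge\frac12$, and average over $K\times K$, which has probability at least $\delta^2/9$. □

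*Proof of Theorem 3.* The saving is at least the infimum of $2G$ over normalized clusters, and $G\ge g$. In each lower bound we fix $\delta\in(0,1/20]$, let $d\to\infty$, and then let $\delta\to0$. All error terms are uniform over clusters.

(i) We may assume $g\le m/d$. In Lemma 3 we then have $\theta=o(d^{-2/3})$. Parts (a) and (b) of Lemma 2 give $A+B\ge(1-o(1))/d$ and $A\ge(1-o(1))/(2d)$. Therefore
$$\frac g{1-9\delta}\ge(m-2)A+(A+B)\ge(1-o(1))\frac m{2d}.$$
The upper bound is (4).

(ii) We may assume $G\le d^{-2/3}$. Lemma 6 with $\theta=(1+\delta)G/(1-2G)$ gives $A=o(1/d)$, and also $\theta^2=o(1/d)$. By Lemma 2(b), $\theta^{3/2}\ge(1-o(1))/d$. Thus $(1+\delta)G\ge(1-o(1))d^{-2/3}$.

For the upper bound, let $q=Q$ be the largest prime not exceeding $d^{1/3}$. The prime number theorem gives $Q=(1-o(1))d^{1/3}$. By Lemmas 4 and 5,
$$\sigma_k\le\frac2{Q(Q-1)}+\frac{2m}{Q^4}=(2+o(1))d^{-2/3}.$$

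(iii) We may assume $g\le2\sqrt m/d$, which is $o(d^{-1/2})$. In Lemma 3 we then have $\theta=o(d^{-1/2})$, $A=O(g/m)=o(1/d)$ and $B\theta^3=o(d^{-2})$. Lemma 2(c) gives $AB\ge(1-o(1))d^{-2}$. Therefore
$$\frac g{1-9\delta}\ge2\sqrt{(m-1)AB}\ge(2-o(1))\frac{\sqrt m}d.$$

If $m$ and $d$ are powers of 4, take $Q=\sqrt m$ and $q=d/m$. Then $q\le Q$ and $q\to\infty$. By Lemmas 4 and 5,
$$\sigma_k\le\frac2{Q(q-1)}+\frac2{Qq}=(4+o(1))\frac{\sqrt m}d.$$

(iv) Suppose $G\le(1-2\delta)d^{-1/2}$. For large $d$, Lemma 6 applies with $\theta=(1-\delta)d^{-1/2}$ and gives $A=o(d^{-3/2})$. But Lemma 2(d) gives $4A\ge(1-\delta)\delta\,d^{-3/2}$, a contradiction.

If $d$ is a power of 4, the Kerdock construction gives $d/2+1$ orthonormal bases of $\mathbb R^d$ in which vectors from different bases have inner product $\pm d^{-1/2}$ [19]. These vectors and their negatives form a $d^{-1/2}$-code of size $d(d+2)$. By Lemma 4, $\sigma_k\le2d^{-1/2}+2m/d^2=(2+o(1))d^{-1/2}$. □

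## 5 An Algorithm with Ratio 1 and m Independent of n

We next fix a target ratio $2-2\epsilon$, where $0\le\epsilon\le\frac12$. Let $m_k(d,\epsilon)$ be the least $m$ with $\rho_k(m,d)\le2-2\epsilon$, and let $N(d,\epsilon)$ be the largest size of an $\epsilon$-code in $\mathbb R^d$. The kissing number is $\tau_d=N(d,\frac12)$.

Algorithm 2 processes each cluster of a given partition as follows:

1) Move the origin to the centroid and sort the points by nondecreasing norm.

2) Scan the points in this order. Select $x$ unless some previously selected $y$ satisfies $\|x-y\|^2\le(2-2\epsilon)\|x\|^2$.

3) Return the selected points as centers.

Its analysis uses the angle argument that bounds degrees in minimum spanning trees [20].

**Theorem 4.** *For all $k$, $d$ and $0\le\epsilon\le\frac12$,*
$$\frac{N(d,\epsilon)}{\pi d}\le m_k(d,\epsilon)\le N(d,\epsilon).$$
*Moreover, $\rho_k(m,d)=1$ for $m\ge\tau_d$, and $\rho_k(m,d)>1$ for $m<\tau_d/(\pi d)$.*

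*Proof.* Run Algorithm 2 on an optimal partition. Every point pays at most $2-2\epsilon$ times its squared distance to its centroid, so it remains to count the points selected in a cluster. If the centroid belongs to the cluster, it is the only one, because $2-2\epsilon\ge1$. Otherwise, let $y$ be selected before $x$, and put $r=\|y\|/\|x\|\in(0,1]$. From $\|x-y\|^2>(2-2\epsilon)\|x\|^2$ we get
$$\frac{\langle x,y\rangle}{\|x\|\|y\|}<\frac r2-\frac{1-2\epsilon}{2r}\le\epsilon,$$
since the middle expression increases with $r$. So the directions of the selected points form an $\epsilon$-code. This proves the upper bound.

For the lower bound, take an $\epsilon$-code of size $L=N(d,\epsilon)$. A standard Gaussian vector $\xi$ has $E|\xi_1|=\sqrt{2/\pi}$ and $E\|\xi\|\le\sqrt d$, and its direction is independent of its length. Hence a uniformly random unit vector $w$ has $E|w_1|\ge\sqrt{2/(\pi d)}$. We can therefore fix a unit vector $w$ with
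$$\sum_x|\langle x,w\rangle|\ge L\sqrt{2/(\pi d)},$$
where the sum runs over the code.

Split the code according to whether $\langle x,w\rangle\ge0$. Let the parts have sizes $N_1,N_2$ and centroids $\mu_1,\mu_2$, with centroid 0 for an empty part. The last sum is at most $N_1\|\mu_1\|+N_2\|\mu_2\|$, so the Cauchy–Schwarz inequality gives
$$N_1\|\mu_1\|^2+N_2\|\mu_2\|^2\ge\frac{2L}{\pi d}.$$
One part thus has $N_i\|\mu_i\|^2\ge L/(\pi d)$. If $1\le m<L/(\pi d)$, this part has at least two vectors, and Lemma 4 applied to it gives $\rho_k(m,d)>2-2\epsilon$.

It remains to show that $\rho_k(m,d)\ge1$ for every $m$. Take integers $R\ge2$ and $J>mk$. On a line, place $R^{2(J-j)}$ points at $R^j$ for $j=1,\dots,J$. A center at the origin costs $JR^{2J}$. Any $mk$ input points miss at least $J-mk$ locations, and each missed location costs at least $(1-1/R)^2R^{2J}$. Letting $R,J\to\infty$ completes the proof. □

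It is known that $2^{(0.207-o(1))d}\le\tau_d\le2^{(0.402+o(1))d}$ (see [21]). So exponentially many input points per cluster are necessary and sufficient to match the centroids, whatever the value of $n$.

## 6 Examples

The savings are already small in dimensions met in applications. Table 1 evaluates the bound $(2-2\epsilon)(1-m/N)$ of Lemma 4 for $d=1024$. The entries are rounded down and hold for every $k$.

**Table 1.** Lower bounds on the ratio for $d=1024$

| $m$ | code | $N$ | $\epsilon$ | ratio at least |
|---|---|---|---|---|
| 10 | $\{\pm e_i\}$ | 2048 | 0 | 1.990 |
| 100 | Lemma 5, $Q=16$, $q=4$ | 16384 | 1/48 | 1.946 |
| 1000 | Kerdock | 1050624 | 1/32 | 1.935 |
| 10000 | Kerdock | 1050624 | 1/32 | 1.919 |

By comparison, the average of just two random points from each optimal cluster has expected ratio at most $1.5$ [5].

## 7 Conclusion

We have measured how much of the factor 2 between input points and centroids can be recovered with $m$ times as many centers. For $m$ polynomial in $d$, the saving has order $\varphi(m,d)$, with two ranges of growth and two plateaus. For every ratio in $[1,2]$, the number of points needed per cluster is the size of an optimal spherical code, to within a factor of $\pi d$.

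Some questions remain. For superpolynomial $m$ our answer is only as explicit as the known bounds on codes. The constants in parts (iii) and (iv) of Theorem 3 are matched only along powers of 4. We also do not know whether $\rho_k(m,d)$ equals $2-m/d$ exactly for fixed $m\ge2$ and all large $d$.
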